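# Computing Equilibria in Convex-Concave Games without Knowing the Weights

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study games in which $n$ players share a compact convex constraint set in $\mathbb R^d$. Each cost is convex in its owner's strategy, with a known bound on the subgradients. The game is supposed to become convex-concave, or merely monotone, once the costs are multiplied by some positive weights. These weights are unknown and may be arbitrarily unequal.

We show that $O(n^3d\log^2(2n/\varepsilon))$ subgradient evaluations suffice to find a profile at which no player can gain more than $\varepsilon$, relative to his own scale. The bound does not involve the weights. For continuous costs, all cluster points as $\varepsilon\to0$ are normalized equilibria. A variant of the method converges, provided a prescribed countable list contains suitable weights.

Unknown nonlinear rescalings of the costs, with a fixed bound on their Arrow-Pratt index, are handled with a number of evaluations polynomial in $n$ and $1/\varepsilon$.

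*Key words:* Generalized Nash equilibrium, normalized equilibrium, Ky Fan function, diagonal monotonicity, accuracy certificates, cutting planes.

*Math. Subj. Classification:* 90C25, 90C33, 91A10; *JEL Classification:* C63, C72.

## 1. INTRODUCTION

The equilibria of a game do not depend on the units in which the players measure cost. When strategies are jointly constrained, however, the usual algorithms do. They add up the players' costs, and they work only if the sum is formed with the right weights. Since Rosen (1965), it has been customary to assume that such weights exist and then to compute as if they were known.

Our setting is Rosen's. Player $i\in I=\{1,\dots,n\}$ chooses $x_i$ to minimize $L_i(x_i,x_{-i})$, subject to a shared convex constraint $x\in X$. For weights $r=(r_i)>0$ the Ky Fan function is
$$L(r,x,y):=\sum_{i\in I}r_i\,[L_i(x)-L_i(y_i,x_{-i})].$$
Flåm and Ruszczyński (2006) assume that, for some $r$, this function is convex in $x$ and concave in $y$. They absorb that $r$ into the data and prove that two partial regularization methods converge to a normalized equilibrium [7, Theorems 1 and 2]. They give no rate.

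Other methods for shared constraints, such as those in [11], [13] and [16], also start from correctly weighted data. Among them, the cutting plane methods of Nemirovski, Onn and Rothblum (2010) need only logarithmically many steps in the accuracy. That accuracy refers to a weighted sum, so the resulting guarantee for an individual player depends on $\max r_i/\min r_i$. Anagnostides, Farina, Sandholm and Zhang [1] obtain polynomial time for Lipschitz marginal costs under the weaker Minty condition. They also treat weights in two cases without coupling constraints: harmonic games, whose weights can be bounded away from zero, and two-person games.

We go beyond these results in three ways.

- The weights need only exist. They need not be known, even with coupling constraints, nonsmooth costs and any number of players.
- The work needed to give *every* player accuracy $\varepsilon$ is polynomial in the dimension and in $\log(1/\varepsilon)$, and independent of the weights (Theorem 1). To our knowledge this is new even for known weights and uncoupled strategies.
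- A player's weight may be an unknown function of his cost level, if its logarithm has a fixed, known Lipschitz constant. The work is then polynomial in $1/\varepsilon$ (Theorem 3).

Theorem 2 concerns limits. For known weights it recovers the convergence obtained in [7], by a different method. For unknown weights it shows that cluster points are normalized equilibria. Convergence of the entire sequence is proved only when suitable weights occur in a prescribed countable list, such as that of all rational vectors.

Several ingredients are borrowed. Accuracy certificates come from [13], and selection by vanishing regularization goes back to Browder (1966). Daskalakis, Farina and Zhang [5] use a monotone solver, which either succeeds or exhibits a violation, as a separation routine. E.-Nagy and Végh [6] search by the ellipsoid method for a good row scaling of a linear complementarity problem. The compression in Lemma 2 is akin to devices of Myerson (1978) and Frank and Tardos (1987). The main new step is to fix the players one at a time and to show that later, lighter players cannot spoil the choices of earlier ones. The argument uses only inequalities that are linear in the weights and survive compression. That is what removes the weights from the bound.

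Section 2 gives the assumptions and tools. Section 3 states the algorithms, Section 4 analyzes them, and Section 5 offers examples.

## 2. PRELIMINARIES

We make the following **standing assumption**. The set $X\subset\mathbb R^d=\prod_i\mathbb R^{d_i}$ is nonempty, compact and convex, and $X_i$ denotes its projection on $\mathbb R^{d_i}$. The cost $L_i(y_i,x_{-i})$ is continuous in $(x,y)\in X\times X$ and convex in $y_i\in X_i$. An *evaluation* at $x\in X$ returns, for each $i$, a subgradient $s_i(x)$ of $L_i(\cdot,x_{-i})$ at $x_i$. The set $X$ is known, and
$$\operatorname{diam}X\le1,\qquad \|s_i(x)\|\le1 .$$
These two bounds are a choice of units. If the known bounds are $D$ and $G_i$, then accuracy $\varepsilon$ below means accuracy $\varepsilon G_iD$ for player $i$.

A profile $x\in X$ is an *$\varepsilon$-equilibrium* if
$$L_i(x)\le L_i(y_i,x_{-i})+\varepsilon\quad\text{whenever } i\in I\text{ and }(y_i,x_{-i})\in X .$$
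It is a *normalized equilibrium* with weights $r>0$ if $L(r,x,y)\le0$ for all $y\in X$. A normalized equilibrium is a $0$-equilibrium.

For $x,x'\in X$ let $S(x,x'):=\{i:x_i\ne x_i'\}$. Call $r>0$ *$\theta$-admissible* if, for all distinct $x,x'\in X$,
$$\sum_{i\in I}r_i\langle s_i(x)-s_i(x'),x_i-x_i'\rangle\ \ge\ -\theta\max_{i\in S(x,x')}r_i. \tag{1}$$
*Admissible* means $0$-admissible; this is Rosen's condition without smoothness or strictness. The game is *monotone up to scale* if it has $\theta$-admissible weights for every $\theta>0$. This class contains the convex-concave games.

**Proposition 1.** (Convex-concave games) *Suppose $L(r,\cdot,\cdot)$ is finite and convex-concave near $X\times X$, and the $s_i(x)$ are ordinary partial subgradients. Then $r$ is admissible.*

**Proof.** Put $g=(r_is_i(x))$ and $g'=(r_is_i(x'))$. By [7, Lemma 1], $-\partial_yL(r,x,x)=\partial_xL(r,x,x)$, and $g$ belongs to the left side. Hence $\langle g,x'-x\rangle\le L(r,x',x)\le\langle g',x'-x\rangle$. $\square$

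Two shortcuts suggest themselves, and both fail. The first is to fix arbitrary weights and seek the corresponding normalized equilibrium.

**Proposition 2.** (On prescribed weights) *Finding a normalized equilibrium with weights $(2,1)$ is PPAD-hard in two-person games on polytopes that are convex-concave with weights $(1,1)$.*

**Proof.** The equilibria of a bimatrix game are the points $u$ in a product $U$ of two simplices such that $\langle Cu,u-v\rangle\le0$ for all $v\in U$, where $C$ is built from the payoff matrices. Finding one is PPAD-hard [4]. Put
$$E=(2C+C^T)/3,\qquad X=\{(u,Eu):u\in U\},\qquad L_1=-L_2=\langle x_1,x_2\rangle .$$
With weights $(1,1)$ the Ky Fan function is bilinear. With weights $(2,1)$, at $x=(u,Eu)$ and $y=(v,Ev)$, it equals $\langle(2E-E^T)u,u-v\rangle=\langle Cu,u-v\rangle$. $\square$

The second shortcut is to rely, as Fejér-type methods do, only on the *weighted Minty condition*: for some $r>0$ and $x^*\in X$,
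$$\sum_ir_i\langle s_i(x),x_i-x_i^*\rangle\ge0\quad\text{for all }x\in X. \tag{2}$$

**Proposition 3.** (On the Minty condition) *Add a player $0$ with strategy set $[0,1]$. Suppose a deterministic method finds an $\varepsilon$-equilibrium within $N$ evaluations in every game on $[0,1]\times X$ that has subgradients bounded by $1$ and satisfies (2). Then $N$ evaluations suffice in every game on $X$.*

**Proof.** Given a game on $X$, run the method and answer with that game's subgradients for the players in $I$. Maintain an open interval, initially $(0,1)$. Whenever a queried or returned $x_0$ falls in it, keep the longer of the two parts. For player $0$ answer $+1$ or $-1$ according as $x_0$ lies to the right or left of the kept interval.

Let $\xi$ be the final midpoint and $\tau=2^{-N-2}$. Every $x_0$ encountered satisfies $|x_0-\xi|\ge\tau$. So all answers agree with the game whose costs are $|x_0-\xi|$ and $\min\{1,|x_0-\xi|/\tau\}L_i$. That game satisfies (2) with $x_0^*=\xi$, $r_0=n/\tau$ and all other weights $1$. Dropping $x_0$ from the output therefore gives an $\varepsilon$-equilibrium of the given game. $\square$

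General games encode Brouwer fixed points, which require exponentially many evaluations [10]. Thus no polynomial bound independent of the weights can follow from (2) alone.

We need two tools. Let $Y\subseteq X$ be nonempty compact convex, and let $H:Y\to\mathbb R^d$ be any map with $\|H\|\le B$. A *$\gamma$-certificate* for $H$ on $Y$ is a finitely supported probability $\pi$ on $Y$ such that
$$\mathbb E_{x\sim\pi}\langle H(x),x-y\rangle\le\gamma\quad\text{for all }y\in Y.$$
The next lemma is known [13], and it requires no monotonicity. We recall the proof because our sets $Y$ may be thin. It uses Grünbaum's theorem [9]: a closed half-space containing the centroid of a convex body contains at least the fraction $1/e$ of its volume.

**Lemma 1.** (Certificates) *For $0<\gamma\le B/2$, a $\gamma$-certificate can be found in each of the following ways:*

(a) *with $O(d\log(B/\gamma))$ evaluations of $H$;*

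(b) *with $\lceil B^2/\gamma^2\rceil$ evaluations of $H$;*

(c) *with a number of evaluations, projections onto $Y$ and real arithmetic operations polynomial in $d$ and $\log(B/\gamma)$.*

**Proof.** (a) Measure volume in the affine hull of $Y$. Let $Y_1=Y$, let $x^t$ be the centroid of $Y_t$, and put $Y_{t+1}=\{y\in Y_t:\langle H(x^t),x^t-y\rangle\ge0\}$. If this affine function vanishes on $Y$, the point mass at $x^t$ will do.

Otherwise, after $O(d\log(B/\gamma))$ steps the remaining volume is less than that of $y+(\gamma/B)(Y-y)$, for any $y\in Y$. Some point of the latter set has then been cut off, whence $\min_t\langle H(x^t),x^t-y\rangle\le\gamma$. As this holds for every $y\in Y$, the minimax theorem supplies $\pi$.

(b) Let $P$ be the projection onto $Y$, put $h=\gamma/B^2$, and iterate $x^{t+1}=P[x^t-hH(x^t)]$. Then
$$2h\langle H(x^t),x^t-y\rangle\le\|x^t-y\|^2-\|x^{t+1}-y\|^2+h^2B^2 .$$
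Sum over $t$ and take $\pi$ uniform.

(c) On a ball, the ellipsoid method with certificates achieves the stated bound for any bounded field [13]. Apply it on a unit ball containing $Y$ to $\hat H(u)=H(Pu)+B\,e(u)$, where $e(u)$ is the unit vector along $u-Pu$, or $0$ if $u\in Y$. For $y\in Y$ we have $\langle\hat H(u),u-y\rangle\ge\langle H(Pu),Pu-y\rangle$. So the image of the certificate under $P$ is as required. $\square$

The second tool replaces arbitrary weights by moderate ones that look nearly the same to every group of players.

**Lemma 2.** (Compression) *Let $r_1^*\ge\dots\ge r_n^*>0$ and $0<\theta<1$. There are $1=\bar r_1\ge\dots\ge\bar r_n\ge\theta^{n-1}$ such that*
$$\left|\frac{\bar r_i}{\bar r_k}-\frac{r_i^*}{r_k^*}\right|\le\theta\quad\text{whenever }k\le i.$$

**Proof.** Put $\bar r_{j+1}=\bar r_j\max\{\theta,r^*_{j+1}/r^*_j\}$. If $r^*_{j+1}/r_j^*\ge\theta$ for all $k\le j<i$, the two quotients coincide. Otherwise both lie in $(0,\theta]$. $\square$

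## 3. WEIGHT-SEARCHING METHODS

A coordinator proposes weights and approximately solves the weighted game. The result is reliable only for the heaviest player. The coordinator therefore fixes that player's strategy and starts afresh with the others. A small quadratic term keeps successive solutions close in the weighted norm. At the end he tests the subgradients he has collected. Either they certify the result, or two of them refute the proposed weights.

Fix an anchor $a\in X$ once and for all. With Theorem 3 in mind, we let a proposal consist of numbers $r_i>0$, $\kappa\ge1$ and functions $w_i:X\to[r_i/\kappa,r_i]$. Except in that theorem, the proposals used have $\kappa=1$ and $w_i\equiv r_i$. Given $0<\varepsilon\le1/2$, set
$$J=\lceil\log_2(4/\varepsilon)\rceil,\qquad\sigma=\frac{\varepsilon}{8\kappa J},\qquad\gamma=\frac{\sigma^3}{12n^3},\qquad\delta=\frac\gamma n, \tag{3}$$
and define fields $F$ and $A$ by
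$$F_i(x)=w_i(x)s_i(x),\qquad A_i(x)=F_i(x)+\sigma r_i(x_i-a_i).$$
Note that $\|A_i(x)\|\le2r_i$.

**Algorithm 1** (*Trial of proposed weights*)

**Initialization:** For the duration of the trial, number the players so that $r_1\ge\dots\ge r_n$. Put $Z_1=X$.

**Fix the players in turn:** For $k=1,\dots,n$ find a finitely supported probability $\pi_k$ on $Z_k$ with
$$\mathbb E_{x\sim\pi_k}\langle A(x),x-y\rangle\le\gamma r_k\quad\text{for all }y\in Z_k. \tag{4}$$
Let $z^k$ be its mean, and put $Z_{k+1}=\{x\in Z_k:x_k=z^k_k\}$. Finally put $z=z^n$.

**Probe unilateral deviations:** For each $k$ find a $\gamma$-certificate for $s_k$ on $\{y\in X:y_{-k}=z_{-k}\}$, and let $b^k$ be its mean. Evaluate at the *probes*
$$y^{k,j}=z+2^{-j}(b^k-z),\qquad j=1,\dots,J.$$

**Test:** The *record* consists of the probes and the supports of $\pi_1,\dots,\pi_n$. For all $x,x'$ in the record check that
$$\langle F(x)-F(x'),x-x'\rangle+\delta\sum_{i\in S(x,x')}w_i(x)\ \ge\ 0. \tag{5}$$
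If so, the trial *passes* and returns $z$. Otherwise it returns a violating pair. $\square$

**Algorithm 2** (*Search for weights*)

**Initialization:** Put $W=[0,1]^n$.

**Propose:** Run Algorithm 1 with the centroid $r$ of $W$. If the trial passes, return $(r,z)$.

**Cut:** Otherwise intersect $W$ with the half-space of weight vectors for which the returned pair satisfies (5). Go back to **Propose**. $\square$

The third algorithm produces an infinite sequence and can exploit guesses.

**Algorithm 3** (*Successive refinement*)

**Initialization:** Take a finite or countable list of positive vectors, each scaled to have largest entry $1$. The first is the current guess.

**Round $\nu=1,2,\dots$:** Put $\varepsilon=2^{-\nu}$. Run Algorithm 1 with the current guess, but apply (5), with the current $\delta$, to the union of all records made with that guess. If the trial passes, let $x^\nu$ be its output. If it fails, move to the next guess and obtain $x^\nu$ from Algorithm 2. Once the list is exhausted, use Algorithm 2 alone. $\square$

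Three **remarks** may help.

- On $Z_k$ only the components $i\ge k$ enter (4). Divided by $r_k$, they form a field of norm at most $2\sqrt n$. So Lemma 1 delivers (4) at a cost independent of $r$.
- The test needs no new evaluations.
- The tolerance in (5) involves only players whose strategies differ. A tolerance proportional to the total weight would say nothing about light players, while zero tolerance would not survive compression.

## 4. CONVERGENCE

Write $\langle u,v\rangle_r=\sum_ir_i\langle u_i,v_i\rangle$, with norm $\|\cdot\|_r$. The central fact is that a passed trial is conclusive, whether or not the proposed weights are admissible.

**Lemma 3.** (Passed trials) *In any game satisfying the standing assumption, the output $z$ of a passed trial is an $\varepsilon$-equilibrium. Moreover,*
$$\mathbb E_{x\sim\pi_1}\|x-z\|_r^2\le\sigma^2\max_ir_i. \tag{6}$$

**Proof.** If $x,x'\in Z_k$ belong to the record, then $S(x,x')\subseteq\{k,\dots,n\}$. Since $n\delta=\gamma$, (5) gives
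$$\langle A(x)-A(x'),x-x'\rangle\ge\sigma\|x-x'\|_r^2-\gamma r_k. \tag{7}$$

We first compare successive stages. Let $x\sim\pi_k$ and $x'\sim\pi_{k+1}$ be independent. We have $z^{k+1}\in Z_k$ and, by construction, $z^k\in Z_{k+1}$. So (4) applies twice:
$$\mathbb E\langle A(x)-A(x'),x-x'\rangle=\mathbb E\langle A(x),x-z^{k+1}\rangle+\mathbb E\langle A(x'),x'-z^k\rangle\le2\gamma r_k .$$
By (7) and Jensen's inequality,
$$\|z^k-z^{k+1}\|_r^2\le\frac{3\gamma r_k}{\sigma}=\frac{\sigma^2r_k}{4n^3}.$$
The weights are nonincreasing, so the triangle inequality yields
$$\|z^k-z\|_r\le\frac\sigma2\sqrt{\frac{r_k}n}. \tag{8}$$
The same computation with two independent copies of $\pi_1$ gives $2\,\mathbb E\|x-z^1\|_r^2\le\sigma^2r_1/(4n^3)$. Together with (8) this proves (6).

Next fix a player $k$ and one of his probes $y$. It agrees with $z$ outside component $k$, hence $y\in Z_k$. By (7) and (4), with $x\sim\pi_k$,
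$$\langle A(y),z^k-y\rangle=\mathbb E\langle A(y),x-y\rangle\le\mathbb E\langle A(x),x-y\rangle+\gamma r_k\le2\gamma r_k\le\sigma r_k .$$
The points $z$ and $z^k$ agree in the components $i<k$. Thus, by the Cauchy-Schwarz inequality and (8),
$$\langle A(y),z-z^k\rangle\le2\sum_{i\ge k}r_i\|z_i-z_i^k\|\le2\sqrt{nr_k}\,\|z-z^k\|_r\le\sigma r_k .$$
Adding the two estimates gives $\langle A_k(y),z_k-y_k\rangle\le2\sigma r_k$. The regularizing term contributes at most $\sigma r_k$ in absolute value, and $w_k(y)\ge r_k/\kappa$. Therefore
$$\langle s_k(y),z_k-y_k\rangle\le3\kappa\sigma. \tag{9}$$

Finally write $y^j=y^{k,j}$ and $y^0=b^k$. Because $y^j-y^{j-1}=z-y^j$, convexity and (9) imply
$$L_k(y^j)-L_k(y^{j-1})\le3\kappa\sigma,\qquad j=1,\dots,J.$$
Also $L_k(z)-L_k(y^J)\le\|z-y^J\|\le2^{-J}$. The certificate defining $b^k$, with Jensen's inequality and the subgradient inequality, shows that $b^k$ minimizes $L_k$ to within $\gamma$ on $\{y\in X:y_{-k}=z_{-k}\}$. So player $k$ can gain at most
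$$2^{-J}+3\kappa\sigma J+\gamma\le\frac\varepsilon4+\frac{3\varepsilon}8+\gamma\le\varepsilon .\qquad\square$$

It remains to show that some trial passes soon. Put $\Lambda=\log(2n/\varepsilon)$.

**Theorem 1.** (Complexity independent of the weights) *Suppose the game is monotone up to scale; for instance, it is convex-concave for some unknown $r>0$. Then Algorithm 2 returns an $\varepsilon$-equilibrium after $O(n^2\Lambda)$ trials. The number of evaluations is*
$$O(n^3d\,\Lambda^2)\ \text{ with Lemma 1(a)},\qquad O(n^{10}\Lambda^7/\varepsilon^6)\ \text{ with Lemma 1(b)}.$$
*The implied constants are absolute. There is also a variant in which the numbers of evaluations, real arithmetic operations and projections onto sections of $X$ are all polynomial in $d$ and $\log(1/\varepsilon)$.*

**Proof.** Let $\theta=\delta/(10n)$ and let $r^*$ be $\theta$-admissible. For this proof number the players by decreasing $r_i^*$, and take $\bar r$ from Lemma 2. The box
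$$W^*=\prod_i\,[(1-\theta)\bar r_i,\ \bar r_i]\subset[0,1]^n$$
has volume at least $\theta^{n^2}$. We claim that no point of it is ever cut off.

Take $r\in W^*$ and distinct $x,x'\in X$. Let $k$ be the least index in $S=S(x,x')$, and put $c_i=\langle s_i(x)-s_i(x'),x_i-x_i'\rangle$. Then $|c_i|\le2$, and $c_i=0$ outside $S$. For $i\in S$, Lemma 2 gives
$$\left|r_i-\frac{\bar r_k}{r_k^*}\,r_i^*\right|\le2\theta\bar r_k .$$
Using (1) for $r^*$, we obtain
$$\sum_{i\in S}r_ic_i\ \ge\ -\theta\bar r_k-4n\theta\bar r_k\ \ge\ -\frac\delta2\,\bar r_k\ \ge\ -\delta r_k .$$
So (5) holds, and the claim follows.

In particular $W$ remains a convex body, and its centroid is strictly positive. A failed trial cuts off that centroid. By Grünbaum's theorem it multiplies the volume of $W$ by at most $1-1/e$. Hence at most $3n^2\log(1/\theta)=O(n^2\Lambda)$ trials fail. By Lemma 3, the trial that passes returns an $\varepsilon$-equilibrium.

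Each trial uses $nJ$ probes and $2n$ certificates with $B\le2\sqrt n$. A certificate takes $O(d\Lambda)$ evaluations by Lemma 1(a), or $O(n/\gamma^2)=O(n^7\Lambda^6/\varepsilon^6)$ by Lemma 1(b). This gives both counts.

For the variant, use Lemma 1(c) and search for $r$ by the ellipsoid method, starting from the ball circumscribed about $[0,1]^n$. When the center lies outside $(0,1]^n$, cut with a facet of the cube instead of running a trial. No point of $W^*$ is lost, so $O(n^3\Lambda)$ steps suffice. Recall that $n\le d$. $\square$

For small $\varepsilon$, even one player needs order $d\log(1/\varepsilon)$ evaluations [14]. So for fixed $n$ the first bound is then optimal up to one logarithmic factor. We make no such claim for the second bound or for the powers of $n$.

The hypothesis need not be verified beforehand. If more than $3n^2\log(1/\theta)$ trials fail, or $W$ loses its interior, the returned pairs prove that the game has no admissible weights.

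We now let $\varepsilon$ tend to zero.

**Theorem 2.** (Convergence to normalized equilibria) *Suppose admissible weights exist.*

(a) *Let $x^\nu$ be the profile returned by Algorithm 2 for $\varepsilon=2^{-\nu}$. Every cluster point of $\{x^\nu\}$ is a normalized equilibrium for some strictly positive weights.*

(b) *If the list in Algorithm 3 contains an admissible vector, the entire sequence $\{x^\nu\}$ generated by that algorithm converges to a normalized equilibrium.*

*In both cases $x^\nu$ is a $2^{-\nu}$-equilibrium, obtained within the evaluation bounds of Theorem 1.*

**Proof.** The last assertion follows from Lemma 3 and Theorem 1. Let $r^\nu\in(0,1]^n$, $F^\nu$ and $\pi^\nu$ be the weights, the field and the first certificate of the trial that produced $x^\nu$. By (3), $\sigma_\nu\to0$ and $\gamma_\nu/\sigma_\nu\to0$. By convexity and (4), for every $y\in X$,
$$\mathbb E_{\pi^\nu}L(r^\nu,x,y)\le\mathbb E_{\pi^\nu}\langle F^\nu(x),x-y\rangle\le\gamma_\nu+\sigma_\nu. \tag{10}$$
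Suppose that $(r^\nu,x^\nu)\to(\hat r,\hat x)$ along a subsequence, with $\hat r>0$. By (6), $\pi^\nu$ tends to the point mass at $\hat x$ along that subsequence. Continuity and (10) give $L(\hat r,\hat x,y)\le0$. Thus $\hat x$ is a normalized equilibrium.

(a) It suffices to bound $r^\nu$ away from zero. Scale an admissible $r^*$ to lie in $[0,1]^n$. It satisfies every inequality (5), so it stays in $W$. By Minkowski's centroid theorem [2], if $W\subset\mathbb R^n$ is a convex body with centroid $r$ and $r^*\in W$, then $r-(r^*-r)/n\in W$. That point is nonnegative. Hence $r^\nu\ge r^*/(n+1)$.

(b) An admissible guess never fails. So from some round on a single guess $r$, not necessarily admissible, passes every trial. Let $F$ be its field and $Q$ the union of its records. Each pair in $Q$ is tested with arbitrarily small $\delta$, so $F$ is monotone on $Q$. Consider the closed convex set
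$$C=\{u\in X:\langle F(q),q-u\rangle\ge0\text{ for all }q\in Q\}.$$

Let $u^\nu$ be the mean of $\pi^\nu$. By (6), $u^\nu-x^\nu\to0$. For $q\in Q$ and large $\nu$, monotonicity and (10) give
$$\langle F(q),u^\nu-q\rangle\le\mathbb E_{\pi^\nu}\langle F(x),x-q\rangle\le\gamma_\nu+\sigma_\nu .$$
So every cluster point $\hat x$ of $\{x^\nu\}$ lies in $C$.

For $u\in C$ we have $\mathbb E_{\pi^\nu}\langle F(x),x-u\rangle\ge0$. Jensen's inequality and (4) then yield
$$\langle u^\nu-a,u^\nu-u\rangle_r\le\mathbb E_{\pi^\nu}\langle x-a,x-u\rangle_r\le\gamma_\nu/\sigma_\nu .$$
In the limit, $\langle\hat x-a,\hat x-u\rangle_r\le0$ for all $u\in C$. Thus $\hat x$ is the unique point of $C$ nearest to $a$ in $\|\cdot\|_r$. The sequence therefore converges, and by the first paragraph its limit is a normalized equilibrium. $\square$

The situation of [7] is case (b) with a list of one vector $r$. There the proof uses only continuity of $L(r,\cdot,y)$, which follows from convexity near $X$. The list of all rational vectors covers every game whose admissible weights form a set with nonempty interior.

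Equilibria are also invariant under nonlinear increasing transformations $\varphi_i$ of the costs. Our last result allows these to be unknown. For twice differentiable $\varphi_i$, its regularity hypothesis says that the Arrow-Pratt index $|\varphi_i''|/\varphi_i'$ is at most $\alpha$.

**Theorem 3.** (Unknown nonlinear scales) *Suppose $0\le L_i\le1$ on $X$, and that evaluations also return $L_i(x)$. Let $\alpha\ge0$ be known. Suppose there are unknown functions $\varphi_i$ on $[0,1]$, with $\varphi_i'>0$ and $\log\varphi_i'$ Lipschitz of modulus $\alpha$, such that*
$$x\mapsto\big(\varphi_i'(L_i(x))\,s_i(x)\big)_{i\in I}$$
*is monotone on $X$. Then an $\varepsilon$-equilibrium can be found with a number of evaluations polynomial in $n$, $e^\alpha$ and $1/\varepsilon$. The bound depends neither on $d$ nor on the relative sizes of the $\varphi_i'$.*

**Proof.** Use (3) with $\kappa=2e^\alpha$. Put $\theta=\delta/(7n\kappa)$ and $m=\max\{1,\lceil\alpha/\theta\rceil\}$, and partition $[0,1]$ into $m$ intervals of equal length. Run Algorithm 2 on tables $v=(v_{ij})$, starting from
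$$W=\{v\in[0,1]^{n\times m}:v_{ij}\le\kappa v_{il}\text{ for all }i,j,l\}.$$
A table proposes $r_i=\max_jv_{ij}$, and $w_i(x)=v_{ij}$ when $L_i(x)$ lies in interval $j$. Then $r_i/\kappa\le w_i\le r_i$, so Lemma 3 applies. For a fixed pair of profiles, (5) is linear in $v$.

Let $r_i^*=\max\varphi_i'$ and $\beta_i=\varphi_i'/r_i^*$. Then $\beta_i$ takes values in $[e^{-\alpha},1]$ and is $\alpha$-Lipschitz. Number the players by decreasing $r_i^*$ and take $\bar r$ from Lemma 2. With $t_j$ the midpoint of interval $j$, let $W^*$ be the box
$$(1-\theta)\,\bar r_i\beta_i(t_j)\le v_{ij}\le\bar r_i\beta_i(t_j).$$
It lies in the initial $W$. Each side has length at least $\theta^ne^{-\alpha}\ge\theta^{n+1}$.

Take $v\in W^*$ and $x\ne x'$, and let $k=\min S(x,x')$. For $i\ge k$ and every $u\in X$,
$$\left|w_i(u)-\frac{\bar r_k}{r_k^*}\,\varphi_i'(L_i(u))\right|\le3\theta\bar r_k .$$
Indeed the width of the box, the partition and the compression each contribute at most $\theta\bar r_k$. The assumed monotonicity now gives
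$$\langle F(x)-F(x'),x-x'\rangle\ge-6n\theta\bar r_k\ge-\delta\bar r_k/\kappa\ge-\delta w_k(x).$$
So no point of $W^*$ is cut off. As before, $O(n^2m\log(1/\theta))$ trials suffice. With Lemma 1(b) each takes $O(n^2/\gamma^2)$ evaluations. Both $m$ and $1/\gamma$ are polynomially bounded in $n$, $e^\alpha$ and $1/\varepsilon$. $\square$

## 5. EXAMPLES OF GAMES WITH UNKNOWN SCALES

The instances below show that unknown or very unequal weights arise in simple games. We omit the normalization of units.

**Example 1:** (*Private units*) Take a convex-concave game with costs $C_i$, such as the Cournot oligopoly of [7, Example 6] with shared emission limits. Let player $i$ report only subgradients of $L_i=\lambda_iC_i$, where $\lambda_i>0$ is private. The weights $1/\lambda_i$ are admissible, so Theorems 1 and 2(a) apply.

If instead $L_i=\exp(\lambda_iC_i)$, take $\varphi_i=\lambda_i^{-1}\log$. Given positive upper and lower bounds on the reported costs, Theorem 3 applies. The coordinator need not know the form of the transformation. $\square$

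**Example 2:** (*Weak feedback*) On $[-1,1]^2$ let $L_1=x_1+\tau x_1x_2$ and $L_2=-x_1x_2$, with $0<\tau\le1$. Weights are admissible exactly when $r_2=\tau r_1$, and the game is then convex-concave. The data stay bounded as $\tau\downarrow0$, while the ratio of the weights diverges. The bound in Theorem 1 is uniform in $\tau$. $\square$

**Example 3:** (*A chain*) Let strategies be scalar, let $X$ have nonempty interior, and put
$$L_1=\tfrac12x_1^2,\qquad L_i=\tfrac12x_i^2-4x_ix_{i-1}\quad(i\ge2).$$
With $r_i=64^{-i}$ and $u_i=\sqrt{r_i}\,x_i$ we get
$$\sum_ir_iL_i=\tfrac12\sum_iu_i^2-\tfrac12\sum_{i\ge2}u_iu_{i-1},$$
which is convex. Each $L_i$ is affine in $x_{-i}$, so the game is convex-concave. On the other hand, the $2\times2$ principal minors of the symmetrized Jacobian show that all admissible weights satisfy $r_{i-1}\ge4r_i$. Bounded coefficients thus force $r_1/r_n\ge4^{n-1}$. $\square$

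**Example 4:** (*Tiers*) Suppose the players fall into unknown tiers $I_1,\dots,I_p$, with unknown weights $q_i\in(0,1]$, such that
$$\sum_{i\in I_l}q_i\langle s_i(x)-s_i(x'),x_i-x_i'\rangle\ge0$$
whenever $x$ and $x'$ agree on all tiers before $I_l$. This holds along a river if each community plays a convex-concave game whose costs depend on upstream choices but not on downstream ones.

Put $r_i=\tau^lq_i$ for $i\in I_l$, with $0<\tau<1$. If $I_l$ is the first tier on which $x$ and $x'$ differ, the left side of (1) is at least $-2n\tau^{l+1}$. The maximum on the right is at least $\tau^l\min_iq_i$. Letting $\tau\downarrow0$ shows that the game is monotone up to scale, so Theorem 1 applies.

Such a game may violate the Minty condition (2) for all positive weights. Take $L_1=0$ and $L_2=\frac12(x_2-x_1)^2$ on $[0,1]^2$. Whatever $x^*$ is, the product $(x_2-x_1)(x_2-x_2^*)$ is negative somewhere. $\square$
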